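\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ch}{\mathit{Choice}}
\newcommand{\st}[1]{[\mathit{stit}]_{#1}}
\newcommand{\dst}[1]{\langle\mathit{stit}\rangle_{#1}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\up}{{\uparrow}}

\title{Complexity of definable extensions of the strategic fragment of classical stit logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical stit logic describes both what agents do and what they are able to do. With two or more agents, its satisfiability problem is NEXPTIME-complete. Khaitovich studied its strategic fragment, which keeps only ability and historical necessity, and asked for the complexity of that fragment. We ask how far the fragment can be extended before it becomes as hard as the whole logic.

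For a fixed number of agents, we prove that every extension by finitely many stit-definable connectives, each mentioning at most one agent, is NP-complete or NEXPTIME-complete. The criterion is decidable: the extension is NEXPTIME-complete if, for at least two agents, it can detect the addition of an action that leaves every outcome open, and it is NP-complete otherwise. With unboundedly many agents and the same connectives for each, the alternatives are $\Sigma_3^p$ and NEXPTIME, and the strategic fragment itself is $\Sigma_3^p$-complete. Connectives mentioning two agents behave differently. We construct one whose extension is PSPACE-complete and another whose extension is EXPTIME-complete.
\end{abstract}

\section{Introduction}

Stit theory, developed by Belnap, Perloff and Xu \cite{bpx}, analyses agency by means of a modality $\st{i}\phi$, read as ``agent $i$ sees to it that $\phi$''. Combined with historical possibility, this modality also expresses ability: $\Diamond\st{i}\phi$ says that some action of $i$ guarantees $\phi$. Balbiani, Herzig and Troquard proved that satisfiability in the atemporal logic is NEXPTIME-complete as soon as there are two agents \cite{bht}. Khaitovich \cite{kh} took ability as a primitive operator $[i]$, proposed a neighbourhood semantics and axioms for the resulting \emph{strategic fragment}, and left its complexity open.

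Several fragments of stit logic are known to be easier than the whole. Lorini and Schwarzentruber obtain an NP-complete fragment by restricting the nesting of operators \cite{ls}, and Schwarzentruber studies restrictions on coalitions \cite{sch}. The work closest to ours is that of Schwarzentruber and Semmling \cite{ss}, who identify a fragment that is NP-complete, and lies in $\Sigma_3^p$ when the number of agents is unbounded. Our upper bounds for the bare strategic fragment are of this known kind.

Those results concern particular languages, and there are many other ways to enrich the language of ability. One may say which outcomes an action leaves open, as in instantial game logic \cite{bbe}, or that an agent determines whether $\phi$ holds, as in inquisitive action logic \cite{cia}. To treat such additions together, we allow an arbitrary stit formula to serve as a new connective. This notion of a modal fragment goes back to Kuznetsov and Ra\c{t}\u{a}; see the survey \cite{frag}.

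We first classify all extensions of the strategic fragment by finitely many single-agent connectives, of any arity and modal depth. For a fixed number of agents, each is NP-complete or NEXPTIME-complete, according to one decidable invariance property (Theorem~\ref{thm:dich}). As in Schaefer's theorem \cite{schaefer}, the lower bound turns any failure of invariance into a gadget. We then treat unboundedly many agents, which completes the answer to Khaitovich's question (Theorem~\ref{thm:many}). Finally, we construct two-agent connectives with PSPACE-complete and EXPTIME-complete extensions (Theorem~\ref{thm:mid}). Hence the dichotomy does not extend to two-agent connectives, unless each of PSPACE and EXPTIME equals NP or NEXPTIME.

\section{Basic theory of \textit{sees to it that} and its fragments}

Let $Ags=\{1,\dots,n\}$. The number $n$ is fixed everywhere except in Section~\ref{sec:many}. The language $\mathbf{L}_{cstit}$ is given by
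\[
\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid \Box\phi \mid \st{i}\phi .
\]
We write $\Diamond$ and $\dst{i}$ for the duals, and $[i]\phi$ for $\Diamond\st{i}\phi$. There are no temporal operators, so it is enough to consider one moment of a branching time model.

\begin{definition}[One-shot model]
Families of sets $F_1,\dots,F_n$ are \emph{independent} if $X_1\cap\dots\cap X_n\neq\emptyset$ whenever $X_i\in F_i$ for all $i$.\footnote{This is the usual condition \cite{bht}, and the one expressed by the axiom (Ind) of \cite{kh}. The frame condition in \cite{kh} is worded for pairs of agents. The two agree for $n=2$.} A \emph{model} is a tuple $\M=\langle W,\{\Ch_i\}_{i\in Ags},V\rangle$, where $W\neq\emptyset$, the $\Ch_i$ are independent partitions of $W$, and $V$ is a valuation. Members of $\Ch_i$ are \emph{$i$-cells}, and $\Ch_i(w)$ is the $i$-cell of $w$. The formula $\Box\phi$ holds at $w$ if $\phi$ holds throughout $W$, and $\st{i}\phi$ holds at $w$ if $\phi$ holds throughout $\Ch_i(w)$.
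\end{definition}

\begin{definition}[Definable extension]
A \emph{connective} is an $\mathbf{L}_{cstit}$-formula $\chi(p_1,\dots,p_k)$. It is an \emph{$i$-connective} if it contains no $\st{j}$ with $j\neq i$, and it is \emph{single-agent} if it is an $i$-connective for some $i$. For a finite set $\Gamma$ of connectives, the language $\mathbf{L}(\Gamma)$ is
\[
\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid \Box\phi \mid [i]\phi \mid \chi(\phi,\dots,\phi)
\qquad(i\in Ags,\ \chi\in\Gamma).
\]
Each $\chi$ counts as one symbol and is interpreted by substitution. The satisfiability problem of $\mathbf{L}(\Gamma)$ is denoted by $\SAT(\Gamma)$.
\end{definition}

The strategic fragment is $\mathbf{L}(\emptyset)$. We omit the operator $[\exists_i]$ of \cite{kh}, which is equivalent to $\Box$.

For a function $g$ and a family of sets $F$, put $gF=\{g[X]\mid X\in F\}$. The following standard construction makes overlapping actions disjoint; compare the representation of powers in \cite{bbe}.

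\begin{lemma}[Unfolding]\label{lem:unfold}
Let $F_1,\dots,F_n$ be independent families, each with union $W\neq\emptyset$, and let $V$ be a valuation on $W$. There are a model $\M'$ and a map $\pi:W'\to W$ such that $\pi\Ch'_i=F_i$ for all $i$ and $V'(p)=\pi^{-1}[V(p)]$ for all $p$.
\end{lemma}

\begin{proof}
The states are the tuples $(X_1,\dots,X_n,w)$ with $w\in X_i\in F_i$ for all $i$. The $i$-cells are given by the $i$th coordinate, and $\pi$ is the last projection. Independence is inherited. The cell given by $X_i$ projects onto $X_i$, because every other family covers $W$.
\end{proof}

In particular, the neighbourhood models of \cite{kh}, with independence read as above, satisfy the same $\mathbf{L}(\emptyset)$-formulas as our models. In one direction we unfold, and in the other we close the partitions under supersets.

A \emph{test} is a formula $\Box(q\leftrightarrow\chi(q_1,\dots,q_k))$, where $q,q_1,\dots,q_k$ are variables and $\chi$ is $\Box p$, some $[i]p$, or a member of $\Gamma$.

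\begin{lemma}[Normal form]\label{lem:nf}
From $\phi\in\mathbf{L}(\Gamma)$ one can compute in polynomial time an equisatisfiable formula $\Box\beta\land\tau_1\land\dots\land\tau_m$, where $\beta$ is Boolean, $m\geq1$, and the $\tau_l$ are tests.
\end{lemma}

\begin{proof}
Replace $\phi$ by $\neg\Box\neg\phi$ and, as in \cite{bht}, take a variable $x_\psi$ for each subformula $\psi$. The tests define the variables of the modal subformulas. The formula $\beta$ is the conjunction of $x_\phi$ and the equivalences defining the variables of negations and disjunctions.
\end{proof}

We use three known facts. All reductions are polynomial-time many-one reductions.
\begin{itemize}
\item[(F1)] Satisfiability for $\mathbf{L}_{cstit}$ is in NEXPTIME, even with an unbounded supply of agents, and is NEXPTIME-hard for two agents \cite[Lemmas 7 and 8]{bht}.
\item[(F2)] Truth of quantified Boolean formulas $\exists\bar x\,\forall\bar y\,\exists\bar z\,\theta$ is $\Sigma_3^p$-complete \cite{stock}.
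\item[(F3)] Satisfiability for basic modal logic with the universal modality, over all Kripke models, is EXPTIME-complete \cite{hem,brv}.
\end{itemize}
A normal form is an $\mathbf{L}_{cstit}$-formula of polynomial size. So by (F1), every $\SAT(\Gamma)$ is in NEXPTIME.

\section{Extending the strategic fragment: single-agent case}

In this section $\Gamma$ is a finite set of single-agent connectives. Let $\Gamma_i$ consist of $\Box p$, $[i]p$ and the $i$-connectives in $\Gamma$. An \emph{$i$-test} is a test whose connective is in $\Gamma_i$. Let $k$ bound the arities of the connectives in all $\Gamma_i$, and put $d=2^{k+1}$.

\subsection{Patterns of actions and abstention}

An $i$-test depends only on the sets of outcomes of the actions of $i$. We make this precise.

\begin{definition}[Pattern]
A \emph{pattern} is a finite non-empty family $F$ of finite non-empty sets. Its \emph{carrier} is $\bigcup F$. We write $F\up$ for its closure under supersets within the carrier, and put
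\[
F^+=F\cup\{\textstyle\bigcup F\}.
\]
For a valuation $U$ on the carrier and an $i$-test $\tau$, we write $F,U\models\tau$ if $\tau$ holds in the following model. The states are the pairs $(X,c)$ with $c\in X\in F$. The $i$-cells are given by $X$, the valuation is given by $c$, and every other agent has one cell.
\end{definition}

Passing from $F$ to $F^+$ gives the agent the option to \emph{abstain}, that is, to perform an action that excludes no outcome.

\begin{lemma}\label{lem:transfer}
Let $\M$ be a model, $g$ a map from $W$ onto a finite set, $U$ a valuation on that set, and $\tau$ an $i$-test. Suppose that $V(q)=g^{-1}[U(q)]$ for every variable $q$ of $\tau$. Then $\M\models\tau$ iff $g\Ch_i,U\models\tau$.
\end{lemma}

\begin{proof}
The map $w\mapsto(g[\Ch_i(w)],g(w))$ is surjective, preserves the variables of $\tau$, and sends each $i$-cell onto an $i$-cell. By induction, it preserves the truth values of all formulas built from these variables with $\neg$, $\lor$, $\Box$ and $\st{i}$.
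\end{proof}

\begin{definition}[Tame and wild agents]
Write $F\equiv_i F'$ if the patterns $F$ and $F'$ have the same carrier and satisfy the same $i$-tests under every valuation. Agent $i$ is \emph{tame} for $\Gamma$ if $F\equiv_i F^+$ for every pattern $F$. Otherwise $i$ is \emph{wild}.
\end{definition}

Tameness is decidable. The variables of a test have at most $d$ truth assignments, and $g(F^+)=(gF)^+$. By Lemma~\ref{lem:transfer}, it is therefore enough to inspect carriers with at most $d$ elements.

We shall use two properties of $\equiv_i$.
\begin{itemize}
\item[(P1)] If $F\equiv_iF'$, then $gF\equiv_igF'$ for every function $g$ on the carrier.
\item[(P2)] If $F\equiv_iF'$, then $F\up=F'\up$. If moreover $F$ is a partition, then $F\subseteq F'$.
\end{itemize}
Property (P1) follows from Lemma~\ref{lem:transfer}. For (P2), take $U(q)$ to be the carrier. Then $F,U\models\Box(q\leftrightarrow[i]q_1)$ iff $U(q_1)\in F\up$. If $F$ is a partition, its blocks are minimal in $F\up=F'\up$, so they belong to $F'$.

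\subsection{Dichotomy for $\SAT(\Gamma)$}

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix the number of agents and a finite set $\Gamma$ of single-agent connectives.
\begin{enumerate}
\item If at most one agent is wild, every satisfiable $\mathbf{L}(\Gamma)$-formula has a model of polynomial size, and $\SAT(\Gamma)$ is NP-complete.
\item If at least two agents are wild, $\SAT(\Gamma)$ is NEXPTIME-complete.
\end{enumerate}
It is decidable from $\Gamma$ which case holds.
\end{theorem}

Table~\ref{tab:ex} lists some instances. It uses the instantial ability operators of \cite{bbe}, written in stit notation:
\[
I_i^r(p,q_1,\dots,q_r)=\Diamond\bigl(\st{i}p\land\dst{i}q_1\land\dots\land\dst{i}q_r\bigr).
\]

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Connective & Reading & Complete for\\
\hline
none & strategic fragment & NP\\
$I_i^1$ & ability, one outcome left open & NP\\
$I_i^2$ & ability, two outcomes left open & NEXPTIME\\
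$I_i^r\land\neg\Box p$, any fixed $r$ & deliberative version of $I_i^r$ & NP\\
$\Box(\st{i}p\lor\st{i}\neg p)$ & $i$ determines whether $p$ & NEXPTIME\\
\hline
\end{tabular}
\caption{The effect of adding a connective for each of $n\geq2$ agents}
\label{tab:ex}
\end{table}

To check the table, note that abstention can witness $[i]p$ or $I_i^r$ only if $p$ holds everywhere. In that case every action witnesses $[i]p$, every action meeting $q_1$ witnesses $I_i^1$, and the deliberative version is false. So these connectives leave $i$ tame. The remaining two distinguish $F=\{\{0\},\{1\}\}$ from $F^+$.

\begin{proof}[Proof of Theorem~\ref{thm:dich}(1)]
Assume that agents $2,\dots,n$ are tame, and let $\M$ satisfy a normal form $\Box\beta\land\tau_1\land\dots\land\tau_m$. Let $c_l(w)$ be the truth assignment at $w$ to the variables of $\tau_l$. Each $c_l$ takes at most $d$ values.

For each $i$, choose a set $A_i$ of at most $m2^d$ $i$-cells such that $c_lA_i=c_l\Ch_i$ for all $l$. For each cell $X$, choose $X^\circ\subseteq X$ with at most $md$ elements such that $c_l[X^\circ]=c_l[X]$ for all $l$. Now enlarge $A_1$ by all $1$-cells that meet some $X^\circ$ with $X\in A_2\cup\dots\cup A_n$.

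Let $W_0$ consist of the points of all $X^\circ$ with $X\in A_1\cup\dots\cup A_n$, together with one point of each intersection $X_1\cap\dots\cap X_n$ with $X_i\in A_i$. Put
\[
F_1=\{X\cap W_0\mid X\in A_1\},\qquad
F_i=\{X\cap W_0\mid X\in A_i\}\cup\{W_0\}\quad(i\geq2).
\]
These families are independent. Each covers $W_0$; for $F_1$ this is due to the enlargement of $A_1$. For all $l$ we have
\[
c_lF_1=c_l\Ch_1,\qquad c_lF_i=(c_l\Ch_i)^+\quad(i\geq2).
\]
Unfold the families, with the valuation inherited from $\M$. The result satisfies $\Box\beta$, and it satisfies every $\tau_l$ by Lemma~\ref{lem:transfer} and tameness. Since $n$ and $d$ are constants, it has polynomial size. So a model can be guessed and checked in polynomial time. NP-hardness is inherited from propositional logic.
\end{proof}

For the lower bound, we know only that some test detects abstention in some pattern. From this we must obtain a formula that forces actions not to overlap. In the strategic fragment itself, disjointness of actions is undefinable \cite{kh}. The main step is the following lemma.

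\begin{lemma}\label{lem:top}
If every pattern is $\equiv_i$-equivalent to a pattern that has its carrier as a member, then $i$ is tame.
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proposition}[Rigid partition]\label{prop:rigid}
If $i$ is wild, there is a finite partition $G$, with at least two blocks and all blocks of equal size, such that $G'\equiv_iG$ implies $G'=G$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:top}, there is an $\equiv_i$-class, with carrier $C$, in which no pattern has $C$ as a member. Let $E$ be maximal under inclusion in this class, and let $A$ be a maximal member of $E$. Choose $e\in C\setminus A$ and $B\in E$ with $e\in B$. Thus $|E|\geq2$. Let $G$ be a partition with $|E|$ blocks, each of size $|C|$.

Suppose that $G'\equiv_iG$ and $G'\neq G$. By (P2), $G\subseteq G'$, and some $Z\in G'$ includes a block $X$ and contains a point $z$ of another block $Y$. The number and size of the blocks allow us to choose a function $g$ with
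\[
gG=E,\qquad g[X]=A,\qquad g[Y]=B,\qquad g(z)=e.
\]
By (P1), $gG'\equiv_iE$. The pattern $gG'$ includes $E$ and contains $g[Z]$. This set properly includes $A$, so it is not in $E$. That contradicts the maximality of $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(2)]
Assume that agents $1$ and $2$ are wild. For $i=1,2$, let $G_i$ be given by Proposition~\ref{prop:rigid}. Write its blocks as $\{a\}\times T_i$ for $0\leq a\leq r_i$, where $r_i\geq1$, and let $C_i$ be its carrier.

Take variables $\bar v=(v_c)_{c\in C_i}$, and write $v_X=\bigvee_{c\in X}v_c$ for $X\subseteq C_i$. Let $\mathit{Grid}_i(\bar v)$ be the conjunction of the following $\mathbf{L}(\Gamma)$-formulas:
\begin{itemize}
\item a formula saying that exactly one $v_c$ holds at each state, and that each $v_c$ holds somewhere;
\item for every $\chi\in\Gamma_i$, of arity $j$ say, and all $X_0,\dots,X_j\subseteq C_i$, the formula $\Box(v_{X_0}\leftrightarrow\chi(v_{X_1},\dots,v_{X_j}))$ or its negation. We take the formula itself iff the corresponding test is true in $G_i$ when its variables have the values $X_0,\dots,X_j$.
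\end{itemize}
This conjunction has constant size. By Lemma~\ref{lem:transfer}, it holds in $\M$ iff $\bar v$ defines a map $g:W\to C_i$ with $g\Ch_i\equiv_iG_i$. By rigidity, this means that $g\Ch_i=G_i$. Hence the formula
\[
\mathit{Det}_i(q,\bar v)=\Box q\lor\Box\neg q\lor
\bigl(\mathit{Grid}_i(\bar v)\land\Box(q\leftrightarrow v_{\{0\}\times T_i})\bigr)
\]
implies that $V(q)$ is a union of $i$-cells.

Let $\phi$ be a two-agent $\mathbf{L}_{cstit}$-formula. Take its normal form for the connectives $\st{1}p$ and $\st{2}p$. Replace each test $\Box(q\leftrightarrow\st{i}p)$ by
\begin{equation}\label{eq:rep}
\mathit{Det}_i(q,\bar v)\land\Box(q\to p)\land\neg[i](p\land\neg q),
\end{equation}
with fresh variables $\bar v$ each time. Call the result $\phi^*$. It is an $\mathbf{L}(\Gamma)$-formula computable in polynomial time.

Formula \eqref{eq:rep} implies the test it replaces. Indeed, $q$ is constant on each $i$-cell, a cell with $q$ true lies within $V(p)$, and a cell with $q$ false does not. So if $\phi^*$ is satisfiable, then so is $\phi$.

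Conversely, let a two-agent model $\M$ satisfy the normal form. Form a model $\M'$ on
\[
W\times\{1,\dots,r_1\}\times\{1,\dots,r_2\}\times T_1\times T_2 .
\]
For $i=1,2$, the $i$-cell of $(w,a_1,a_2,t_1,t_2)$ is given by the pair $(\Ch_i(w),a_i)$. The other agents have one cell, and the old variables are evaluated at $w$. The first projection maps $i$-cells onto $i$-cells, so the normal form remains true. This gives the last two conjuncts of \eqref{eq:rep}.

If $q$ is constant, the first conjunct holds as well. Otherwise, interpret $\bar v$ by the map
\[
g(w,a_1,a_2,t_1,t_2)=
\begin{cases}
(0,t_i)&\text{if }w\in V(q),\\
(a_i,t_i)&\text{otherwise.}
\end{cases}
\]
Both $V(q)$ and its complement are non-empty unions of $i$-cells, so $g\Ch'_i=G_i$. Thus $\phi^*$ is satisfiable, and hardness follows from (F1).
\end{proof}

\subsection{Unboundedly many agents}\label{sec:many}

Let $\Delta$ be a finite set of $1$-connectives. Consider the extension of the strategic fragment by a copy of $\Delta$ for each agent $i=1,2,\dots$, and let $\SAT_\infty(\Delta)$ be its satisfiability problem. After renaming, the agents occurring in the input are among $1,\dots,n$, where $n$ is at most the input length. Either all agents are tame or all are wild.

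\begin{theorem}[Unbounded dichotomy]\label{thm:many}
$\SAT_\infty(\Delta)$ is $\Sigma_3^p$-complete if the agents are tame, and NEXPTIME-complete otherwise. In particular, the strategic fragment with unboundedly many agents is $\Sigma_3^p$-complete.
\end{theorem}

\begin{proof}
The wild case follows from Theorem~\ref{thm:dich}(2), Lemma~\ref{lem:nf} and (F1). Assume that the agents are tame.

For hardness we use (F2). Map $\exists\bar x\,\forall y_1\dots y_n\,\exists\bar z\,\theta$ to
\[
\bigwedge_j(\Box x_j\lor\Box\neg x_j)\land\bigwedge_{i\leq n}([i]y_i\land[i]\neg y_i)\land\Box\theta .
\]
In a model of this formula, $\bar x$ is constant, and by independence every assignment to $\bar y$ occurs. So the quantified formula is true. Conversely, if it is true, take $W=\{0,1\}^n$, let agent $i$ choose the value of $y_i$, and interpret $\bar x$ and $\bar z$ by witnesses.

For membership, take a normal form and define $c_l$ as before. Let $\Omega$ be the set of assignments to the variables of the normal form that satisfy $\beta$. A \emph{description} is a tuple $\sigma=(S_1,\dots,S_m)$, where $S_l$ is a non-empty set of assignments to the variables of $\tau_l$. Put
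\[
\Omega_\sigma=\{\omega\in\Omega\mid c_l(\omega)\in S_l\text{ for all }l\}.
\]
Guess a description $\sigma_0$. For each $i$, guess a set $D_i\ni\sigma_0$ of at most $m2^d+1$ descriptions, all included in $\sigma_0$ componentwise. Require that:
\begin{enumerate}
\item[(a)] $c_l[\Omega_\sigma]=S_l$ for every guessed $\sigma=(S_1,\dots,S_m)$ and every $l$;
\item[(b)] each $i$-test $\tau_l$ holds in the pattern formed by the $l$th components of the members of $D_i$;
\item[(c)] $\Omega_{\sigma_1}\cap\dots\cap\Omega_{\sigma_n}\neq\emptyset$ for all $\sigma_1\in D_1,\dots,\sigma_n\in D_n$.
\end{enumerate}
Condition (a) is in NP, (b) is in P, and (c) is in $\Pi_2^p$. So the existence of a successful guess is in $\Sigma_3^p$.

If the guess succeeds, the families $\{\Omega_\sigma\mid\sigma\in D_i\}$ are independent and have union $\Omega_{\sigma_0}$. Their unfolding satisfies the normal form by Lemma~\ref{lem:transfer}.

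Conversely, given a model, choose the sets $A_i$ as in the proof of Theorem~\ref{thm:dich}(1), without enlarging $A_1$. Let $D_i$ consist of the descriptions $(c_1[X],\dots,c_m[X])$ for $X\in A_i\cup\{W\}$, and let $\sigma_0$ be the description of $W$. The assignments realised in the model witness (a) and (c). Tameness gives (b).
\end{proof}

\section{Extending the strategic fragment: two-agent case}

Fix $n\geq2$. We now construct connectives that mention agents $1$ and $2$ and give intermediate complexities. They speak about a Kripke model defined inside the stit model by two parameters $s$ and $t$. The difficulty lies in the upper bounds, because one formula may use many values of the parameters and try to combine the resulting constraints. We arrange that different values define Kripke models that can be chosen separately.

\subsection{Kripke models inside one-shot models}

For variables $s$ and $t$, put
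\begin{align*}
\gamma&=[1]s\land[1]\neg s\land[2]t\land[2]\neg t,\\
\mu_1&=\st{1}\bigl((\st{2}t\lor\st{2}\neg t)\to s\bigr),\\
\mu_2&=\st{2}\bigl((\st{1}s\lor\st{1}\neg s)\to t\bigr),\\
\delta&=\gamma\land\mu_1\land\mu_2\land\neg s\land\neg t,\\
\boxdot p&=\st{2}\bigl((s\land\neg t)\to\st{1}(\delta\to p)\bigr).
\end{align*}

\begin{definition}[Inner model]
The \emph{inner model} $\M^{s,t}$ is the possibly empty Kripke model whose points are the states of $\M$ satisfying $\delta$, with the inherited valuation. It has an edge from $x$ to $y$ iff some state of $\Ch_2(x)\cap\Ch_1(y)$ satisfies $s\land\neg t$.
\end{definition}

At the points of $\M^{s,t}$, the operator $\boxdot$ is the ordinary box. Edges are coded as in the familiar two-variable translation of modal logic. The formulas $\mu_1$ and $\mu_2$ serve to separate different values of the parameters.

Let $W$ be a non-empty set with a valuation $V$. Let $N_1,\dots,N_n$ be independent families of subsets of $W$, each containing $W$ and closed under supersets. Write $\overline S=W\setminus S$. A pair $(S,T)$ is a \emph{key} if $S,\overline S\in N_1$ and $T,\overline T\in N_2$. By independence, each of $S,\overline S$ then meets each of $T,\overline T$.

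A Kripke model is \emph{over} a set $Z\subseteq W$ if each of its points $v$ has a label $\ell(v)\in Z$ and satisfies the same variables as $\ell(v)$. A \emph{blow-up} of a Kripke model $\K$ is a Kripke model with a surjection onto $\K$ that preserves the valuation and both preserves and reflects edges. Corresponding points satisfy the same modal formulas, also with the universal modality.

\begin{lemma}[Planting]\label{lem:plant}
Suppose that for each key $(S,T)$ we are given a possibly empty Kripke model $\K_{S,T}$ over $\overline S\cap\overline T$. Then there are a model $\M'$ and a map $\pi:W'\to W$, with $V'(p)=\pi^{-1}[V(p)]$ for all $p$, such that:
\begin{enumerate}
\item $\pi\Ch'_i=N_i$ for every $i$;
\item for all variables $s,t$, the inner model $(\M')^{s,t}$ is a blow-up of $\K_{V(s),V(t)}$ if $(V(s),V(t))$ is a key, and is empty otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
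Let $(K,R,\ell)$ be the disjoint union of the given Kripke models. For $v\in K$, let $(S_v,T_v)$ be the key to which $v$ belongs. The set of actions of agent $i$ is the disjoint union of $N_i$ and $K$ for $i=1,2$, and is $N_i$ for $i\geq3$.

For $X\in N_1$, $Y\in N_2$ and $u,v\in K$, define sets of outcomes by
\begin{align*}
o(X,Y)&=X\cap Y,\\
o(v,Y)&=\begin{cases}S_v\cap Y&\text{if }Y\subseteq T_v\text{ or }Y\subseteq\overline{T_v},\\ Y&\text{otherwise,}\end{cases}\\
o(X,u)&=\begin{cases}X\cap T_u&\text{if }X\subseteq S_u\text{ or }X\subseteq\overline{S_u},\\ X&\text{otherwise.}\end{cases}
\end{align*}
The set $o(v,u)$ consists of $S_v\cap T_u$, together with $\ell(v)$ if $u=v$, and together with $S_v\cap\overline{T_v}$ if $uRv$.

The states of $\M'$ are the tuples $(a_1,\dots,a_n,w)$, where $a_i$ is an action of $i$ and
\[
w\in o(a_1,a_2)\cap a_3\cap\dots\cap a_n .
\]
The $i$-cells are given by $a_i$, and $\pi$ is the last projection. Every $o(a_1,a_2)$ includes a set $X\cap Y$ with $X\in N_1$ and $Y\in N_2$, so independence holds. Every element of $o(a_1,a_2)$ occurs in a state with these two actions, since the other agents may play $W$.

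The cell of an action $X\in N_i$ projects into $X$. It projects onto $X$, since all other agents may play $W$. The cell of an action $v\in K$ projects onto $W$, because $o(v,W)=o(W,v)=W$. This proves (1).

For (2), let $S=V(s)$ and $T=V(t)$. By (1), $\gamma$ holds iff $(S,T)$ is a key, so assume that it is one. The formula $\st{2}t\lor\st{2}\neg t$ holds exactly where agent $2$ plays some $Y\in N_2$ included in $T$ or in $\overline T$. Hence $\mu_1$ holds where agent $1$ plays $a$ iff
\begin{equation}\label{eq:mu}
o(a,Y)\subseteq S\quad\text{for all $Y\in N_2$ with $Y\subseteq T$ or $Y\subseteq\overline T$.}
\end{equation}

If $a=X\in N_1$, condition \eqref{eq:mu} gives $X=o(X,T)\cup o(X,\overline T)\subseteq S$. So $\mu_1\land\neg s$ is false wherever agent $1$ plays a member of $N_1$.

If $a=v\in K$, we claim that \eqref{eq:mu} is equivalent to
\begin{equation}\label{eq:k1}
T\in\{T_v,\overline{T_v}\}\quad\text{and}\quad S_v\subseteq S.
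\end{equation}
That \eqref{eq:k1} implies \eqref{eq:mu} is immediate. Assume \eqref{eq:mu}. Neither $T$ nor $\overline T$ is included in $S$, so the first clause in the definition of $o(v,Y)$ must apply to both $Y=T$ and $Y=\overline T$. Since $T_v$ and $\overline{T_v}$ are non-empty, this gives $\{T,\overline T\}=\{T_v,\overline{T_v}\}$. Moreover, $S_v=o(v,T)\cup o(v,\overline T)\subseteq S$. The claim follows.

Symmetrically, $\mu_2\land\neg t$ is false wherever agent $2$ plays a member of $N_2$. Where agent $2$ plays $u\in K$, the formula $\mu_2$ holds iff
\begin{equation}\label{eq:k2}
S\in\{S_u,\overline{S_u}\}\quad\text{and}\quad T_u\subseteq T.
\end{equation}

A state satisfying $\delta$ therefore has the form $(v,u,\dots,w)$ with $u,v\in K$, and satisfies \eqref{eq:k1} and \eqref{eq:k2}. Since $w\notin S$, we have $w\notin S_v$. The definition of $o(v,u)$ then forces $u=v$ and $w=\ell(v)$. Now \eqref{eq:k1} and \eqref{eq:k2} together give $(S_v,T_v)=(S,T)$. Conversely, every state $(v,v,\dots,\ell(v))$ with $v$ in $\K_{S,T}$ satisfies $\delta$, and there is such a state for each $v$.

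Finally, for $u,v$ in $\K_{S,T}$, the set $o(v,u)$ meets $S\cap\overline T$ iff $uRv$. Thus the map $(v,v,\dots,\ell(v))\mapsto v$ exhibits the inner model as a blow-up of $\K_{S,T}$.
\end{proof}

\subsection{PSPACE-complete and EXPTIME-complete extensions}

Consider the modal formulas
\[
\alpha_P(p,q)=\neg{\boxdot}\bot\land(p\to{\boxdot}q),\qquad
\alpha_E(p,q)=(p\leftrightarrow{\boxdot}q).
\]
A Kripke model \emph{obeys} such a formula if it is non-empty and the formula is true at all its points. Define the connectives
\begin{align*}
\chi_P(s,t,p,q)&=\Diamond\delta\land\Box(\delta\to\alpha_P(p,q)),\\
\chi_E(s,t,p,q)&=\Diamond\delta\land\Box(\delta\to\alpha_E(p,q)).
\end{align*}
They say that $\M^{s,t}$ obeys $\alpha_P(p,q)$ and $\alpha_E(p,q)$, respectively.

\begin{theorem}[Intermediate extensions]\label{thm:mid}
For every fixed $n\geq2$, $\SAT(\{\chi_P\})$ is PSPACE-complete and $\SAT(\{\chi_E\})$ is EXPTIME-complete.
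\end{theorem}

\begin{proof}[Proof of the lower bounds]
Let $\K$ be a non-empty Kripke model, with domain $K$, for the variables other than $s$ and $t$. Put $W=K\times\{0,1\}^2$. Read $s$ and $t$ from the two bits, and the other variables from $\K$. Let $N_1$ consist of the supersets of $V(s)$ or of its complement, define $N_2$ in the same way from $t$, and let $N_i=\{W\}$ for $i\geq3$. Apply Lemma~\ref{lem:plant} with $\K$ at the key $(V(s),V(t))$, labelled by $\ell(v)=(v,0,0)$, and with empty models at the other keys. We obtain:
\begin{itemize}
\item[($*$)] There is a model $\M$ such that $\M^{s,t}$ is a blow-up of $\K$, and every state of $\M$ agrees with some point of $\K$ on all variables other than $s,t$.
\end{itemize}

For $\chi_E$, we reduce from (F3). Let $\psi$ be a formula with the box $\boxdot$ and the universal modality $\mathsf A$. Replacing $\psi$ by $\neg\mathsf A\neg\psi$, we may ask that it hold at all points. Take a variable $x_\xi$ for each subformula $\xi$. Let $\beta$ be the conjunction of $x_\psi$ and the defining equivalences for negations and disjunctions. Form the conjunction of
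\[
\Box\beta,\quad \chi_E(s,t,\top,\top),\quad \chi_E(s,t,x_{\boxdot\xi},x_\xi),\quad
\Box\bigl(x_{\mathsf A\xi}\leftrightarrow\chi_E(s,t,x_\xi,\top)\bigr),
\]
where $\boxdot\xi$ and $\mathsf A\xi$ range over the subformulas of $\psi$ of these forms. Note that $\chi_E(s,t,p,\top)$ says that the inner model is non-empty and satisfies $p$ everywhere. If the conjunction holds in $\M$, induction shows that $x_\xi$ and $\xi$ agree on $\M^{s,t}$. So $\psi$ is satisfiable. The converse follows from ($*$), applied to a model of $\psi$ in which each $x_\xi$ is interpreted as $\xi$.

For $\chi_P$, consider the following problem. Given a Boolean formula $\beta(\bar x,\bar y)$, is there an infinite sequence of bit vectors $b_0,b_1,\dots$ such that $\beta(b_j,b_{j+1})$ holds for all $j$?

This problem is PSPACE-hard, by a standard argument. Take a deterministic polynomial-space machine and an input on which it halts in fewer than $2^r$ steps, where $r$ is polynomial. Let halting configurations repeat. A vector codes a configuration and an $r$-bit counter, and $\beta$ increases the counter modulo $2^r$. If the counter is not maximal, $\beta$ performs one step of the machine. If it is maximal, $\beta$ requires the present configuration to be accepting and the next one to be initial. An infinite sequence exists iff the machine accepts.

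Map $\beta$ to
\[
\Box\beta\land\bigwedge_h\bigl(\chi_P(s,t,y_h,x_h)\land\chi_P(s,t,\neg y_h,\neg x_h)\bigr).
\]
In a model of this formula, the inner model is non-empty and serial. Along each edge, the value of $\bar y$ at the source equals the value of $\bar x$ at the target. So any infinite path gives the required sequence. Conversely, given a sequence, apply ($*$) to $\mathbb N$ with the successor relation, where $(\bar x,\bar y)$ has the value $(b_j,b_{j+1})$ at $j$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $(\chi,\alpha)$ be $(\chi_P,\alpha_P)$ or $(\chi_E,\alpha_E)$. Take a normal form
\[
\Box\beta\land\bigwedge_l\Box(x_l\leftrightarrow\eta_l).
\]
Below, variables and literals are those over the variables of this formula. Call a formula an \emph{atom} if it is some $\eta_l$, or has the form $\Box\theta$ or $[i]\theta$ for a literal $\theta$. The truth value of an atom does not depend on the state. There are polynomially many atoms, so we can run through all sets $\Lambda$ of atoms in polynomial space. It suffices to decide whether the normal form has a model whose true atoms are exactly those in $\Lambda$.

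Let $\Omega$ be the set of assignments that satisfy $\beta$, make $x_l$ true exactly when $\eta_l\in\Lambda$, and satisfy $\theta$ whenever $\Box\theta\in\Lambda$. Write $\Omega_\theta$ for the set of its members satisfying $\theta$. Let $N_i$ consist of $\Omega$ and all supersets in $\Omega$ of the sets $\Omega_\theta$ with $[i]\theta\in\Lambda$. For variables $s,t$, let $\mathit{At}(s,t)$ be the set of atoms $\chi(s',t',p,q)$ with $\Omega_{s'}=\Omega_s$ and $\Omega_{t'}=\Omega_t$.

We claim that the required model exists iff the following conditions hold.
\begin{enumerate}
\item[(a)] The families $N_i$ are independent, so in particular $\Omega\neq\emptyset$. For each literal $\theta$, we have $\Box\theta\in\Lambda$ iff $\Omega_\theta=\Omega$, and $[i]\theta\in\Lambda$ iff $\Omega_\theta\in N_i$.
\item[(b)] For all $s,t$ such that $\mathit{At}(s,t)$ meets $\Lambda$, the pair $(\Omega_s,\Omega_t)$ is a key, and there is a Kripke model $\K$ over $\Omega_{\neg s\land\neg t}$ with this property: an atom $\chi(s',t',p,q)\in\mathit{At}(s,t)$ is in $\Lambda$ iff $\K$ obeys $\alpha(p,q)$.
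\end{enumerate}

Suppose that the required model $\M$ exists, and let $c:W\to\Omega$ give the assignment at each state. For each $X\in N_i$, the set $c^{-1}[X]$ includes an $i$-cell. This gives independence, and shows that $\Omega_\theta\in N_i$ implies $[i]\theta\in\Lambda$. Likewise, $\Omega_\theta=\Omega$ implies $\Box\theta\in\Lambda$. The converse implications hold by definition, so (a) holds. If $\mathit{At}(s,t)$ meets $\Lambda$, then $\gamma$ holds in $\M$, and hence $(\Omega_s,\Omega_t)$ is a key. The model $\M^{s,t}$, labelled by $c$, witnesses (b).

Conversely, assume (a) and (b). Apply Lemma~\ref{lem:plant} to $\Omega$ and the $N_i$. Use one witness from (b) for each key occurring there, and the empty model for every other key. By (a) and part (1) of the lemma, the atoms $\Box\theta$ and $[i]\theta$ have the values prescribed by $\Lambda$. By (b) and part (2), so do the $\chi$-atoms. The definition of $\Omega$ now makes the normal form true. This proves the claim.

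The set $\Omega$ is defined by a Boolean formula of polynomial size, and each $N_i$ is generated by polynomially many sets defined in this way. So (a), the property of being a key, and membership in $\mathit{At}(s,t)$ can be checked in polynomial space. It remains to decide whether $\K$ exists in (b).

For $\chi_E$, this is a satisfiability problem of polynomial size for modal logic with the universal modality. We assert everywhere the formula defining $\Omega_{\neg s\land\neg t}$, and assert $\mathsf A\alpha_E(p,q)$ or its negation for each atom in $\mathit{At}(s,t)$. By (F3), the whole procedure runs in exponential time.

For $\chi_P$, define a graph $J$ on $\Omega_{\neg s\land\neg t}$. It has an edge from $\omega$ to $\omega'$ iff $\omega\models p$ implies $\omega'\models q$ for every atom $\chi_P(s',t',p,q)$ in $\mathit{At}(s,t)\cap\Lambda$. We claim that $\K$ exists iff:
\begin{itemize}
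\item $J$ has an infinite walk; and
\item for each $\chi_P(s',t',p,q)$ in $\mathit{At}(s,t)\setminus\Lambda$, the graph $J$ has an infinite walk $\omega_0,\omega_1,\dots$ with $\omega_0\models p$ and $\omega_1\models\neg q$.
\end{itemize}
Indeed, since $\mathit{At}(s,t)$ meets $\Lambda$, any suitable $\K$ is non-empty and serial, and its labelling sends edges to edges of $J$. Each atom outside $\Lambda$ must then fail on some edge of $\K$, and this edge starts an infinite walk. Conversely, we may take for $\K$ the restriction of $J$ to the vertices that start an infinite walk.

If there are $r$ variables, a walk of length $2^r$ repeats a vertex and so extends to an infinite walk. Such a walk can be guessed step by step in polynomial space. By Savitch's theorem, the whole procedure is in PSPACE.
\end{proof}

\section{Conclusion and further research}

The strategic fragment is NP-complete for each fixed number of agents and $\Sigma_3^p$-complete for unboundedly many. These bounds survive the addition of finitely many single-agent connectives that ignore abstention. Single-agent connectives that detect the abstention of two agents bring back the full NEXPTIME-hardness of classical stit logic.

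For connectives that mention several agents, we have examples but no classification. With two agents, each of NP, PSPACE, EXPTIME and NEXPTIME occurs. We do not know whether other complexities occur, or whether every definable extension with a fixed number of agents is either in NP or PSPACE-hard.

It would also be useful to find a counterpart of the abstention criterion for the epistemic abilities proposed in \cite{kh}. The small-model construction would then have to respect the agents' indistinguishability relations.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Write $\equiv$ for $\equiv_i$. Besides the hypothesis, we use only (P1) and (P2). The hypothesis lets us add the carrier to a pattern, but other sets may be added or removed along with it. We show that $F$ and $F^+$ can nevertheless be enlarged to the same pattern without leaving their equivalence classes.

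For patterns $H$ and $E$, write $g:H\to E$ if $g$ is a function on the carrier of $H$ with $gH=E$. Two maps $g_1:H_1\to E$ and $g_2:H_2\to E$ have a common refinement. Namely, let $H$ consist of the sets
\[
\{(x_1,x_2)\in X_1\times X_2\mid g_1(x_1)=g_2(x_2)\},
\]
where $X_1\in H_1$, $X_2\in H_2$ and $g_1[X_1]=g_2[X_2]$. The projections are maps $h_1:H\to H_1$ and $h_2:H\to H_2$ with $g_1h_1=g_2h_2$. By iteration, any finite number of maps to $E$ have a common refinement. Replacing its members by disjoint copies, we can take it to be a partition.

For a pattern $E$, let $D(E)$ be the family of sets $S$ with the following property:
\[
\text{for every $g:H\to E$ there is $H'\equiv H$ with $S\in gH'$.}
\]

\medskip\noindent
\textbf{Claim 1.} $E^+\subseteq D(E)\subseteq E\up$.

For the members of $E$, take $H'=H$. For the carrier, apply the hypothesis of the lemma to $H$. For the second inclusion, let $g$ be the identity and use (P2).

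\medskip\noindent
\textbf{Claim 2.} If $S\in D(E)$, there is $E'\equiv E$ with $E\cup\{S\}\subseteq E'\subseteq D(E)$.

For each subset $T$ of the carrier with $T\notin D(E)$, choose $g_T:H_T\to E$ witnessing this. Take a partition $H$ and maps $g:H\to E$ and $h_T:H\to H_T$ such that $g=g_Th_T$ for all these $T$. Choose $H'\equiv H$ with $S\in gH'$, and put $E'=gH'$.

By (P1), $E'\equiv E$. By (P2), $H\subseteq H'$, so $E\subseteq E'$. Suppose that some $T\notin D(E)$ belongs to $E'$. Then $T\in g_T(h_TH')$, while $h_TH'\equiv H_T$ by (P1). This contradicts the choice of $g_T$.

\medskip\noindent
\textbf{Claim 3.} If $E\subseteq E_1\subseteq E\up$, then $D(E)\subseteq D(E_1)$.

Let $S\in D(E)$. By Claim~1, we may assume that $S$ is not the common carrier of $E$ and $E_1$. Let $f:P\to E_1$. We must find $P'\equiv P$ with $S\in fP'$.

Put $P_0=\{Y\in P\mid f[Y]\in E\}$, so that $fP_0=E$. For each $Y\in P$, choose $Y^*\in P_0$ and $e_Y\in Y$ such that
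\begin{equation}\label{eq:star}
f[Y^*]\not\subseteq S,\qquad\text{and}\qquad
f[Y^*]\cap S\neq\emptyset\ \text{ implies }\ f(e_Y)\in S.
\end{equation}
This is possible. If $f[Y]$ meets $S$, take $e_Y$ with $f(e_Y)\in S$ and any $Y^*\in P_0$ with $f[Y^*]\not\subseteq S$. Otherwise, use $E_1\subseteq E\up$ to find $Y^*\in P_0$ with $f[Y^*]\subseteq f[Y]$, and take any $e_Y$.

Let $H$ be a partition with the following pairwise disjoint blocks:
\begin{itemize}
\item a copy of each member of $P_0$;
\item a copy $B_{Y,j}$ of $Y^*\times Y$, for each $Y\in P$ and each $j\in\{0,\dots,|S|\}$.
\end{itemize}
Let $h$ be the identity on blocks of the first kind and the first projection on blocks of the second kind. Then $hH=P_0$, so $g=fh$ is a map $H\to E$.

For each $j$, let $h_j$ agree with $h$ except on the blocks $B_{Y,j}$ with $Y\in P$, where
\[
h_j(x,y)=\begin{cases}y&\text{if }f(x)\notin S,\\ e_Y&\text{if }f(x)\in S.\end{cases}
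\]
By the first part of \eqref{eq:star}, $h_j[B_{Y,j}]=Y$. Every other block is sent onto a member of $P_0$. Hence $h_j:H\to P$. By the second part of \eqref{eq:star}, $g(z)\in S$ implies $fh_j(z)\in S$ for every point $z$.

Since $S\in D(E)$, there are $H'\equiv H$ and $Z\in H'$ with $g[Z]=S$. Thus $fh_j[Z]\subseteq S$ for all $j$. Choose $|S|$ points of $Z$ whose images under $g$ exhaust $S$. There are $|S|+1$ indices, so for some $j$ none of these points lies in a block $B_{Y,j}$. For this $j$ we have $fh_j[Z]=S$. By (P1), the pattern $P'=h_jH'$ is equivalent to $P$, and $S\in fP'$. This proves Claim~3.

\medskip
Now fix a pattern $F$. By Claims 1 and 3, $D$ is a monotone operator on the finite lattice $\{E\mid F\subseteq E\subseteq F\up\}$. Let $L$ be its least fixed point. By Claim~1, $F^+\subseteq L$.

Suppose that $F\subseteq E\subsetneq L$. Then $E$ is not a fixed point, so $D(E)$ has a member outside $E$. Claim~2 gives $E'\equiv E$ with
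\[
E\subsetneq E'\subseteq D(E)\subseteq D(L)=L.
\]
Repeating this step, we reach $L$. Hence every pattern between $F$ and $L$ is equivalent to $L$. In particular, $F\equiv L\equiv F^+$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bht} P.~Balbiani, A.~Herzig and N.~Troquard, \emph{Alternative axiomatics and complexity of deliberative STIT theories}, Journal of Philosophical Logic 37 (2008), 387--406. Lemma numbers refer to arXiv:0704.3238.

\bibitem{bpx} N.~Belnap, M.~Perloff and M.~Xu, \emph{Facing the Future: Agents and Choices in Our Indeterminist World}, Oxford University Press, 2001.

\bibitem{bbe} J.~van Benthem, N.~Bezhanishvili and S.~Enqvist, \emph{A new game equivalence and its modal logic}, Proceedings of TARK 2017, arXiv:1707.08737.

\bibitem{frag} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly and A.~Meier, \emph{Modal fragments}, arXiv:2603.05055, 2026.

\bibitem{brv} P.~Blackburn, M.~de Rijke and Y.~Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

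\bibitem{cia} I.~Ciardelli, \emph{Inquisitive action logic}, arXiv:2606.31866, 2026.

\bibitem{hem} E.~Hemaspaandra, \emph{The price of universality}, Notre Dame Journal of Formal Logic 37 (1996), 174--203.

\bibitem{kh} D.~Khaitovich, \emph{Neighbourhood semantics and axioms for strategic fragment of classical stit logic}, arXiv preprint, March 2022.

\bibitem{ls} E.~Lorini and F.~Schwarzentruber, \emph{A logic for reasoning about counterfactual emotions}, Artificial Intelligence 175 (2011), 814--847.

\bibitem{schaefer} T.~J.~Schaefer, \emph{The complexity of satisfiability problems}, Proceedings of STOC 1978, 216--226.

\bibitem{sch} F.~Schwarzentruber, \emph{Complexity results of STIT fragments}, Studia Logica 100 (2012), 1001--1045.

\bibitem{ss} F.~Schwarzentruber and C.~Semmling, \emph{STIT is dangerously undecidable}, Proceedings of ECAI 2014.

\bibitem{stock} L.~J.~Stockmeyer, \emph{The polynomial-time hierarchy}, Theoretical Computer Science 3 (1976), 1--22.

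\end{thebibliography}

\end{document}
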